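# CERTIFICATE-SENSITIVE OUTER APPROXIMATION FOR GENERALIZED CONVEX MIXED-INTEGER ROBUST OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study robust optimization problems with $p$ integer variables in $\{0,\dots,B\}$ and bounded continuous variables. All functions are quasiconvex in the decisions and have a known Lipschitz constant. The uncertainty is accessible only through approximate worst cases and their first-order information.

We give a randomized outer approximation method that always terminates, either with an $\varepsilon$-feasible and $\varepsilon$-optimal point or with a correct claim of infeasibility. It needs no constraint qualification and no exact stationary points. Suppose that the integer assignments can be covered by $h$ convex sets, each of which is fathomed by its continuous relaxation. Then the expected number of iterations is
$$\exp\Big(O\big(\sqrt{p\,\log(pB+1)\,\log(2h)}\,\big)\Big),$$
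although the method knows neither these sets nor $h$. This bound is independent of the tolerance and of the number of continuous variables.

For $h\ge(6pB)^{40}$ and small tolerances, we also prove a lower bound on the number of worst-case evaluations of every algorithm. It matches our exponent up to a constant factor if $B\ge p$, and up to a factor $O(\sqrt{\log 2p})$ for every $B$.

*Key words and phrases.* robust optimization, mixed-integer nonlinear optimization, generalized convexity, outer approximation, oracle complexity.

## 1. INTRODUCTION

A constraint $V(x,y;u)\le0$ that must hold for all $u$ in an uncertainty set $\mathcal U$ can be checked only by solving the adversarial problem $\sup_{u\in\mathcal U}V(x,y;u)$. Without concavity in $u$, even an approximate solution calls for global optimization. It therefore matters how many worst cases a method asks for. If the decisions $y$ are integer, some instances require exponentially many. Others have a short proof of optimality, such as a small branch-and-bound tree. We ask how far outer approximation can profit from such a proof when it is not given.

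Outer approximation goes back to [9, 11]. It was carried over to quasiconvex constraints in [13] and to robust problems with inexact worst cases in [16]. Kuchlbauer [15, Theorem 4.5] joins these lines of work and proves finite convergence to an approximate solution of a generalized convex robust mixed-integer nonlinear problem (MINLP). That theorem requires subproblem outputs that satisfy exact stationarity conditions. They are obtained as cluster points of a bundle method, under the Cottle constraint qualification and $f^\circ$-pseudoconvexity of the constraints and of all penalized objectives. The proof shows that no integer assignment is repeated, which allows for $(B+1)^p$ iterations.

Extended cutting planes for $f^\circ$-pseudoconvex problems are treated in [10]. In [20], such cuts are used to weaken the constraint qualification in convex outer approximation, without an iteration bound. For convex problems, the centerpoint method of [5] needs $2^p$ times polynomially many oracle calls, and the factor $2^p$ is necessary in the worst case [4, 5]. The worst-case size of optimality certificates is studied in [3]. These worst-case bounds do not improve when a small certificate exists. For trees that branch on single binary variables, a quasi-polynomial search is classical [6]. We are not aware of an earlier subexponential bound for general disjunctions.

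Our contribution is to strengthen [15, Theorem 4.5] as follows.

- We remove the constraint qualification, the assumption on penalized objectives, and exact stationarity. Instead, we require quasiconvex functions with normals to their sublevel sets, bounded variables, and a known Lipschitz constant.
- We bound the expected number of iterations in terms of the size $h$ of a smallest certificate (Definition 2.2 and Theorem 4.5). If $h$ and $B$ are polynomial in $p$, the bound is $\exp(O(\sqrt p\log p))$. For fixed $B$, it is $2^{o(p)}$ whenever $h=2^{o(p)}$. In contrast, the methods of [15] and [5] can take $2^{\Omega(p)}$ iterations on a binary instance with $h\le2$ (Example 5.1).
- We prove a lower bound for all randomized algorithms, for $h\ge(6pB)^{40}$ and small tolerances (Theorem 5.3). For $B\ge p$, it determines the optimal exponent up to a constant factor.

We count iterations and worst-case evaluations, not arithmetic operations. Our selection of assignments from the master problem needs no worst cases, but it is more expensive than a single master solve.

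The new step of the algorithm is a continuous subproblem in which $y$ ranges over the convex hull of a few random master solutions. The idea of drawing a few points and betting that they lie in the same unknown halfspace comes from Patel and Vempala [19]. They use it to learn intersections of $k$ halfspaces in $\mathbb R^n$ with margin $\gamma$ in time $\exp(O(\sqrt{n\log(1/\gamma)\log k}))$, up to polynomial factors. See also [1], where no margin is needed but $k$ must be very small. The volume argument of [19] would bring the tolerance into our exponent. We replace it by a count of sums of integer points (Lemma 4.3), an encoding argument in the spirit of Occam's razor [7].

We end the introduction with the notions of generalized convexity that we use. Norms are Euclidean unless indicated otherwise.

**Definition 1.1.** A function $f$ on a convex set $S\subseteq\mathbb R^N$ is *quasiconvex* if all its sublevel sets are convex.

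**Definition 1.2.** A unit vector $g$ is a *normal* of $f$ at $z\in S$ if, for all $z'\in S$,
$$f(z')<f(z)\ \Rightarrow\ g^T(z'-z)\le0 .$$

By the separation theorem, a quasiconvex function has a normal at every point. The $f^\circ$-quasiconvex and $f^\circ$-pseudoconvex functions of [15] are quasiconvex [2, Chapter 5]. For both classes, every nonzero Clarke subgradient is a normal after scaling. If an $f^\circ$-pseudoconvex function has the subgradient zero at $z$, then $z$ is a global minimizer and every unit vector is a normal. Thus, for $f^\circ$-pseudoconvex functions, the first-order information used in [15] always yields a normal.

## 2. ROBUST MINLPS, MASTER PROBLEMS AND CERTIFICATES

Let $x\in\mathbb R^d$ be the continuous and $y\in\mathbb Z^p$ the integer decisions, where $d\ge0$ and $p\ge1$. We write $z=(x,y)$ and $N=d+p$. If there are several constraints, we regard their index as a part of $u$. The robust problem is
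$$
C^*:=\min\{C(x,y): H(x,y)\le0,\ x\in X,\ y\in Y\cap\mathbb Z^p\},\qquad H(z):=\sup_{u\in\mathcal U}V(z;u). \tag{P}
$$
Minima over empty sets are $\infty$. The points of $Y\cap\mathbb Z^p$ are called *assignments*. We fix a tolerance $\varepsilon>0$ and put $\delta:=\varepsilon/4$. An *$\varepsilon$-solution* is a point $z\in X\times(Y\cap\mathbb Z^p)$ with $H(z)\le\varepsilon$ and $C(z)\le C^*+\varepsilon$.

**Assumption 2.1.**

(a) The sets $X\subset\mathbb R^d$ and $Y\subseteq[0,B]^p$ are known, nonempty, compact and convex, where $B\ge1$ is an integer. The set $Z:=X\times Y$ has diameter at most $D$.

(b) The objective $C$ is known. The functions $C$ and $V(\cdot\,;u)$, $u\in\mathcal U$, are quasiconvex and $L$-Lipschitz on the set of points within distance $1$ of $Z$. The constant $L$ is known.

(c) For every $z\in Z$, a *worst-case evaluation* returns some $u\in\mathcal U$ with $V(z;u)\ge H(z)-\delta$, the value $V(z;u)$, and a normal of $V(\cdot\,;u)$ at $z$.

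We put $\rho:=\delta/L$. After enlarging $L$ and $D$, we may assume $\rho\le1\le D$.

The algorithm collects linear *cuts* that hold for all $z\in Z$ with $H(z)\le0$. They define the *master value*
$$
\theta(w):=\min\{C(x,w): x\in X,\ (x,w)\text{ satisfies all collected cuts}\},\qquad w\in Y. \tag{1}
$$
The master problem is to minimize $\theta$ over the assignments, and it is a relaxation of (P). The sublevel sets of $\theta$ are projections of convex sets, so $\theta$ is quasiconvex.

For a convex set $Q\subseteq Y$, we consider the continuous subproblem
$$
v(Q):=\inf\{C(x,w): H(x,w)\le\varepsilon/2,\ x\in X,\ w\in Q\}. \tag{2}
$$
We abbreviate $v(\{y\})$ by $v(y)$.

**Definition 2.2.** A convex set $Q\subseteq Y$ is *fathomed* if at least one of the following holds:

(F1) $v(Q)\ge C^*+\varepsilon/2$, which includes the case $v(Q)=\infty$;

(F2) $v(y)\le v(Q)+\varepsilon/2$ for every assignment $y\in Q$.

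A *certificate of size $h\ge1$* is a family of at most $h$ fathomed sets whose union contains all assignments.

Single assignments satisfy (F2), so certificates always exist. They can be much smaller than the number of assignments. Consider any branch-and-bound tree that branches on arbitrary linear disjunctions in $y$ and uses the bounds (2). Suppose that each leaf satisfies (F1) or contains at most one assignment. Then there is a certificate whose size is the number of leaves. In general, a certificate need not come from a tree.

Condition (F1) asks for a bound slightly above $C^*$ because the method also has to find a solution. For a feasible problem with $C=0$, the bound at the root is exact, but it gives no information about where a feasible point lies.

In Section 3, we solve the subproblems approximately. Section 4 contains the outer approximation method and its analysis, and Section 5 contains the lower bounds.

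## 3. A CUTTING-PLANE METHOD FOR THE SUBPROBLEMS

We apply the center-of-gravity method [17, 18] to the constrained subproblems, so that no penalty function occurs. The arguments in this section are standard. They rely on Grünbaum's theorem [12]: a hyperplane through the centroid of a convex body leaves at least a fraction $1/e$ of its volume on each side.

Let $\Delta\subseteq Y$ be a nonempty polytope, let $\tau\ge\delta$, and put
$$T:=1+\lfloor3N\ln(4LD/\varepsilon)\rfloor .$$
The procedure $\mathrm{Sub}(\Delta,\tau)$ starts with $P_1:=X\times\Delta$ and performs the following steps for $k=1,\dots,T$.

1. Let $z_k$ be the centroid of $P_k$ within its affine hull. Obtain $u_k$ from a worst-case evaluation at $z_k$.
2. If $V(z_k;u_k)>\tau$, let $g_k$ be the returned normal and generate the cut $g_k^T(z-z_k)\le-\rho$.
3. Otherwise, *accept* $z_k$ and let $g_k$ be a normal of $C$ at $z_k$.
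4. Set $P_{k+1}:=\{z\in P_k:g_k^T(z-z_k)\le0\}$.

The output consists of the cuts, an accepted point with the least objective value, and this value $U$. If no point is accepted, then $U=\infty$.

**Lemma 3.1.** *Every run of $\mathrm{Sub}(\Delta,\tau)$ has the following properties.*

(a) *Its cuts hold for all $z\in Z$ with $H(z)\le\tau-\delta$.*

(b) *Its accepted points satisfy $H\le\tau+\delta$.*

(c) *Every $z\in X\times\Delta$ that satisfies its cuts has $C(z)\ge U-\delta$.*

*Proof.* Let step $k$ generate a cut, and let $H(z)\le\tau-\delta$. Then $V(z+\rho g_k;u_k)\le\tau<V(z_k;u_k)$. Since $g_k$ is a normal, $g_k^T(z+\rho g_k-z_k)\le0$. This proves (a). Part (b) follows from Assumption 2.1(c).

For (c), suppose that $z\in P_1$ satisfies the cuts and $C(z)<U-\delta$. If $z_k$ is accepted, then $C(z+\rho g_k)<U\le C(z_k)$. Together with the cuts, this gives
$$g_k^T(z-z_k)\le-\rho\qquad\text{for all }k=1,\dots,T.$$
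In particular, $P_1$ has positive dimension, and no $g_k$ is orthogonal to its affine hull. Moreover, $P_{T+1}$ contains $z+(\rho/D)(P_1-z)$, so all $P_k$ have the same affine hull. Measuring volumes there, we obtain
$$(\rho/D)^N\le\frac{\operatorname{vol}P_{T+1}}{\operatorname{vol}P_1}\le(1-1/e)^T\le e^{-T/3}.$$
This contradicts the choice of $T$. ∎

We use the procedure with two values of $\tau$.

**Corollary 3.2.** *The cuts of the following runs hold for all $z\in Z$ with $H(z)\le0$. Let $\theta$ be the master value after they have been added.*

(a) *For an assignment $y$, the run $\mathrm{Sub}(\{y\},3\delta)$ accepts only points with $H\le\varepsilon$. It yields $U\le v(y)+\delta$ and $\theta(y)\ge U-\delta$.*

(b) *The run $\mathrm{Sub}(\Delta,\delta)$ yields $\theta(w)\ge v(\Delta)-\delta$ for all $w\in\Delta$.*

*Proof.* In (a), the cuts of the run hold for all points of $Z$ with $H\le2\delta=\varepsilon/2$. Lemma 3.1(c) therefore gives $v(y)\ge U-\delta$. In (b), accepted points satisfy $H\le\varepsilon/2$, so $U\ge v(\Delta)$. The remaining claims follow directly from Lemma 3.1. ∎

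The iteration bounds below use only this corollary. They remain valid for any other subproblem solver with these properties.

## 4. A RANDOMIZED OUTER APPROXIMATION ALGORITHM

Let $\Theta$ be the objective value of the incumbent, with $\Theta=\infty$ if there is none. We put
$$O:=\{w\in Y:\theta(w)<\Theta-\varepsilon\},\qquad\lambda:=1+\lfloor p\log_2(B+1)\rfloor .$$
The assignments in $O$ are called *open*. The set $O$ is convex. It can only shrink, since $\theta$ never decreases and $\Theta$ never increases.

---

**Algorithm 1** Outer approximation with sampled convex hulls

1. Start without cuts and with $\Theta:=\infty$.
2. If no assignment is open, stop. Claim infeasibility if $\Theta=\infty$, and return the incumbent otherwise.
3. Choose an open assignment $\hat y$ that is the midpoint of the largest number of ordered pairs of open assignments. The two members of a pair may be equal.
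4. Draw $j\in\{0,\dots,\lambda-1\}$ and $r\in\{1,\dots,p\}$ uniformly and independently.
5. Let $\Pi$ consist of the $2^j$ open assignments with the least master values, or of all open assignments if there are fewer. Break ties lexicographically.
6. Draw $y_1,\dots,y_r$ uniformly and independently from $\Pi$, and put $\Delta:=\operatorname{conv}\{y_1,\dots,y_r\}$.
7. Run $\mathrm{Sub}(\{\hat y\},3\delta)$ and $\mathrm{Sub}(\{y_1\},3\delta)$. Update the incumbent and $\Theta$ whenever one of these runs returns a better point.
8. Run $\mathrm{Sub}(\Delta,\delta)$.
9. Add the cuts of all three runs to the master problem, and go to line 2.

---

An iteration is one pass through lines 3–9. Primes denote quantities at the end of an iteration. We measure progress by counting assignments, using the following elementary bound.

**Lemma 4.1.** *Let $n\in\{0,\dots,(B+1)^p\}$ be a quantity that never increases and is positive whenever an iteration starts. Let $\beta>0$.*

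(a) *If $n-n'\ge\beta n$ in every iteration, then there are at most $\lambda/\beta$ iterations.*

(b) *If this inequality holds in expectation, conditioned on all earlier iterations, then the expected number of iterations is at most $\lambda/\beta$.*

*Proof.* The harmonic number $\Phi(n):=\sum_{i=1}^n1/i$ lies in $[0,\lambda]$, because $n<2^\lambda$. Further, $\Phi(n)-\Phi(n')\ge(n-n')/n$. Summing over the iterations proves (a), and taking expectations proves (b). ∎

Line 3 is a safeguard. It combines the centerpoint idea of [5] with the parity argument behind Doignon's theorem [8], and it recovers the known worst-case factor $2^p$.

**Lemma 4.2.** *Algorithm 1 performs at most $2^{p+1}\lambda$ iterations.*

*Proof.* Let $n$ be the number of open assignments. By the Cauchy–Schwarz inequality, at least $n^2/2^p$ ordered pairs of them are congruent modulo $2$. Their midpoints are open assignments, since $O$ is convex. Hence $\hat y$ is the midpoint of at least $n/2^p$ ordered pairs.

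Corollary 3.2(a) gives $\theta'(\hat y)\ge\Theta'-\delta$, so $\hat y\notin O'$. As $O'$ is convex, each pair with midpoint $\hat y$ has a member outside $O'$. An assignment occurs in at most two of these pairs. Thus $n-n'\ge n/2^{p+1}$, and Lemma 4.1(a) applies. ∎

The next lemma explains line 8. Excluding the convex hull of a few random integer points is likely to exclude many further points. It makes no assumption on their distance from the remaining set.

**Lemma 4.3.** *Let $A\subseteq\{0,\dots,B\}^p$ be nonempty, and let $y_1,\dots,y_r$ be independent and uniformly distributed on $A$. Put*
$$\alpha:=\frac1{2r\,(rB+1)^{p/r}} .$$
*With probability at least $1/2$, every convex set $W$ that is disjoint from $\operatorname{conv}\{y_1,\dots,y_r\}$ satisfies $|A\setminus W|\ge\alpha|A|$.*

*Proof.* For each $w\in\mathbb R^p$, fix a convex set $W(w)$ that does not contain $w$ and, subject to this, contains as many points of $A$ as possible. Put $S(w):=A\setminus W(w)$. Call $w$ *shallow* if $|S(w)|<\alpha|A|$. Call a tuple in $A^r$ *bad* if every point of its convex hull is shallow. A tuple that is not bad has the asserted property, so it suffices to count the bad tuples.

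If $w$ is the average of some points of $A$, then one of them lies in $S(w)$. Otherwise, the convex set $W(w)$ would contain $w$. We apply this to a bad tuple, remove the point found, and repeat with the remaining points. This reorders the tuple as $(a_1,\dots,a_r)$ such that, for every $k$, the point
$$w_k:=\frac{a_k+\dots+a_r}{r-k+1}$$
is shallow and $a_k\in S(w_k)$.

We count the sequences with this property. The sum $a_1+\dots+a_r$ has at most $(rB+1)^p$ possible values. This sum and $a_1,\dots,a_{k-1}$ determine $w_k$. Since $w_k$ must be shallow, there are then at most $\alpha|A|$ choices for $a_k$. The number of bad tuples is therefore at most
$$r!\,(rB+1)^p\,(\alpha|A|)^r\le2^{-r}|A|^r .\qquad∎$$

We apply the lemma to the convex set
$$R:=\{w\in O:\theta(w)\le C^*\}.$$
This set is not known to the algorithm. Like $O$, it can only shrink.

**Lemma 4.4.** *Suppose that (P) has a certificate of size $h$, and let $n:=|R\cap\mathbb Z^p|$. Whenever an iteration starts, $n\ge1$. Moreover, for each $r_0\in\{1,\dots,p\}$ and conditioned on all earlier iterations,*
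$$\mathbb E[n-n']\ge\frac{n}{8p^2\lambda\,h^{r_0}(r_0B+1)^{p/r_0}} .$$

*Proof.* If some assignment is open, then so is an optimal assignment of the master problem. Its master value is at most $C^*$. Hence $n\ge1$.

With probability $1/(p\lambda)$, line 4 draws $r=r_0$ and $j=\lfloor\log_2n\rfloor$. We condition on this event. The assignments in $R$ precede all other open assignments in the order of line 5. Thus $\Pi\subseteq R$ and $|\Pi|>n/2$.

Let $Q_1,\dots,Q_h$ be the sets of the certificate. Partition $\Pi$ into sets $A_i\subseteq Q_i$, some of which may be empty, and put $\pi_i:=|A_i|/|\Pi|$. We claim that
$$y_1,\dots,y_r\in A_i\quad\Longrightarrow\quad\Delta\cap R'=\emptyset. \tag{3}$$
Indeed, $\Delta\subseteq Q_i$ in this situation. For $w\in\Delta$, Corollary 3.2(b) gives $\theta'(w)\ge v(Q_i)-\delta$. If $v(Q_i)=\infty$, then $w\notin O'$. Otherwise, there are two cases.

i) If $Q_i$ satisfies (F1), then $C^*$ is finite and $\theta'(w)\ge C^*+\delta$. Hence $w\notin R'$.

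ii) If $Q_i$ satisfies (F2), then line 7 and Corollary 3.2(a) give
$$\Theta'\le v(y_1)+\delta\le v(Q_i)+3\delta .$$
Hence $\theta'(w)\ge\Theta'-\varepsilon$, and $w\notin O'$.

This proves (3).

All samples lie in $A_i$ with probability $\pi_i^r$. Given this event, they are independent and uniform on $A_i$. By (3) and Lemma 4.3, with conditional probability at least $1/2$, the convex set $R'$ then misses at least $\alpha\pi_i|\Pi|$ points of $A_i$. These events are disjoint for different $i$. The expected decrease of $n$ is therefore at least
$$\frac{\alpha|\Pi|}2\sum_{i=1}^h\pi_i^{r+1}\ \ge\ \frac{\alpha|\Pi|}{2h^r}\ \ge\ \frac{n}{8r\,h^r(rB+1)^{p/r}},$$
where the first step uses $\sum_i\pi_i=1$ and Jensen's inequality. Multiplying by $1/(p\lambda)$ and using $r\le p$ completes the proof. ∎

We can now state the main result.

**Theorem 4.5.** *Let Assumption 2.1 hold.*

(a) *For all outcomes of its random choices, Algorithm 1 stops after at most $2^{p+1}\lambda$ iterations. It either correctly claims that (P) is infeasible or returns an $\varepsilon$-solution. Each iteration uses at most $3+9(d+p)\ln(4LD/\varepsilon)$ worst-case evaluations.*

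(b) *If (P) has a certificate of size $h$, then the number $K$ of iterations satisfies*
$$\mathbb E[K]\le8p^2\lambda^2\min_{r\in\{1,\dots,p\}}h^r\,(rB+1)^{p/r} \tag{4}$$
*and*
$$\mathbb E[K]\le8p^2\lambda^2\min\Big\{2^p,\ \exp\Big(3\sqrt{p\,\ln(pB+1)\,\ln(2h)}\Big)\Big\}. \tag{5}$$

*Proof.* The iteration bound in (a) is Lemma 4.2, and an iteration uses $3T$ evaluations. At termination, every assignment has master value at least $\Theta-\varepsilon$. Since the master problem is a relaxation, $C^*\ge\Theta-\varepsilon$. If $\Theta=\infty$, then (P) is infeasible. Otherwise, the incumbent stems from line 7, and it is an $\varepsilon$-solution by Corollary 3.2(a).

Inequality (4) follows from Lemmas 4.4 and 4.1(b). The first bound in (5) follows from (a).

For the second bound, put $\Lambda:=p\ln(pB+1)\ge p\ln2$ and $t:=\ln(2h)\ge\ln2$. If $t>\Lambda$ or $\sqrt{\Lambda/t}>p$, then $\sqrt{\Lambda t}\ge p\ln2$, and the first bound implies the second. Otherwise, $r:=\lceil\sqrt{\Lambda/t}\,\rceil$ is admissible in (4), and
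$$h^r(rB+1)^{p/r}\le e^{rt+\Lambda/r}\le e^{t+2\sqrt{\Lambda t}}\le e^{3\sqrt{\Lambda t}}.\qquad∎$$

**Corollary 4.6.** *Fix $B$. On instances that satisfy Assumption 2.1 and have certificates of size $2^{o(p)}$, Algorithm 1 needs $2^{o(p)}$ iterations in expectation.*

*Proof.* For every fixed $r$, inequality (4) gives
$$\limsup_{p\to\infty}\frac{\ln\mathbb E[K]}p\le\frac{\ln(rB+1)}r .$$
Now let $r\to\infty$. ∎

## 5. AN EXAMPLE AND A LOWER BOUND

In this section, there are no continuous variables and $C=0$. Every scenario is an affine function of $y$, so we identify $\mathcal U$ with a compact family of affine functions. Worst-case evaluations are exact and return a maximizing function.

We first show that the earlier methods do not have the guarantee (5). The example modifies the ball instance of [14].

**Example 5.1.** Let $p\ge3$ be odd, $Y=[0,1]^p$, $c=(\frac12,\dots,\frac12)$ and $\varepsilon=1/8$. The constraints are
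$$p\big(w^T(y-c)-\sqrt p/8\big)\le0\quad(\|w\|=1),\qquad\pm\mathbf 1^T(y-c)-\tfrac14\le0 .$$
The two sets $\{y\in Y:\pm\mathbf 1^T(y-c)\ge\frac12\}$ contain all assignments, and $H\ge1/4$ on them. They form a certificate of size $2$. Thus Algorithm 1 needs $\exp(O(\sqrt{p\log p}))$ iterations in expectation.

For an assignment $\hat y$, put $s:=2(\hat y-c)\in\{\pm1\}^p$. The unique worst case at $\hat y$ is $w=s/\sqrt p$, which is the inequality
$$s^T(y-c)\le p/8. \tag{6}$$
By Hoeffding's inequality, (6) excludes at most a fraction $e^{-p/32}$ of all assignments. As long as some assignment is not excluded, the returned scenarios form a feasible instance that gives the same answers. A correct deterministic method that evaluates only at assignments, such as the centerpoint method of [5], therefore needs at least $e^{p/32}$ evaluations.

Algorithm 1 of [15] instead generates its cut at the $\ell_1$-projection of $\hat y$ onto the continuous feasible set. On $Y$, we have $\|y-\hat y\|_1=p/2-s^T(y-c)$. If $|\mathbf 1^Ts|=1$, the projection is therefore $c+s/8$. The last two constraints are inactive there, so the cut is again (6). At least a fraction $1/(p+1)$ of all assignments have $|\mathbf 1^Ts|=1$. Since $C=0$, the master problem may return such assignments as long as one remains. Hence that algorithm has runs with at least $e^{p/32}/(p+1)$ iterations, although the instance is convex and $c$ is a Slater point.

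We now turn to arbitrary randomized algorithms, which may evaluate at any point of $Y$. Such an algorithm knows $Y$, $L$ and $\varepsilon$, and it learns about $\mathcal U$ only from evaluations. We call it *correct* if it returns an $\varepsilon$-solution or a true claim of infeasibility with probability at least $2/3$. This must hold for every compact family of $L$-Lipschitz affine functions and every choice among exact worst cases.

The following lemma is a standard indistinguishability argument.

**Lemma 5.2.** *Let $\mathcal U_0\subseteq\mathcal U_\omega$ be compact families of $L$-Lipschitz affine functions with pointwise maxima $H_0$ and $H_\omega$. Here $\mathcal U_0$ is fixed and contains the zero function, and $\mathcal U_\omega$ depends on a random parameter $\omega$. Let $y^*$ be a random assignment and $\kappa>0$. Suppose that*

(i) $\mathbb P(\varphi(y^*)>0)\le\kappa$ *for every* $\varphi\in\mathcal U_0$;

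(ii) $\mathbb P(H_\omega(y)>H_0(y))\le\kappa$ *for every* $y\in Y$;

(iii) $H_\omega(y)>\varepsilon$ *for every* $\omega$ *and every assignment* $y$.

*Then every correct algorithm uses at least $1/(72\kappa)$ evaluations in expectation on some instance $\mathcal U_\omega$.*

*Proof.* On $\mathcal U_0$, we answer with the lexicographically least maximizer. On $\mathcal U_\omega$ and on the feasible instance $\mathcal U^*:=\{\varphi\in\mathcal U_0:\varphi(y^*)\le0\}$, we give the same answer whenever it is a maximizer in the respective family. Otherwise, we return the lexicographically least maximizer of that family.

Put $k:=\lfloor1/(12\kappa)\rfloor$. Fix the random choices of the algorithm, and consider its first at most $k$ evaluations on $\mathcal U_0$. By (i), the run on $\mathcal U^*$ receives the same answers to these evaluations, except with probability $k\kappa$. By (ii), the same holds for the run on $\mathcal U_\omega$.

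A claim of infeasibility is wrong for $\mathcal U^*$. On $\mathcal U_0$, it is therefore made within $k$ evaluations with probability at most $1/3+k\kappa$. On $\mathcal U_\omega$, averaged over $\omega$, this probability is at most $1/3+2k\kappa\le1/2$. Fix an $\omega$ for which it is at most $1/2$.

By (iii), infeasibility is the only correct answer for $\mathcal U_\omega$. The algorithm thus uses at least $k+1$ evaluations with probability at least $2/3-1/2=1/6$. ∎

In the hard instances, the relevant assignments encode matrices with blocks of rank at most one. A few hidden inequalities exclude all of them. To discover such an inequality, an algorithm has to evaluate at a matrix with small determinant. At those matrices, however, the worst case is another inequality that excludes very few of the relevant assignments.

**Theorem 5.3.** *Let $p,B,h$ be positive integers with $h\ge(6pB)^{40}$. Let $L\ge(6pB)^{12}$ and $0<\varepsilon\le(6pB)^{-12}$. There is a box $Y\subseteq[0,B]^p$ such that every correct algorithm needs, in expectation, at least*
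$$\frac1{72}\cdot2^{\frac1{34}\min\big\{p,\ \sqrt{p\,\log_2(B+1)\,\log_2h}\big\}}$$
*evaluations on some instance that has a certificate of size $h$.*

*Proof.* **Parameters.** Put
$$a:=\lfloor\log_2(B+1)\rfloor,\qquad t:=\log_2h,\qquad S:=\min\{p,\sqrt{pat}\}.$$
Since $a\ge\frac12\log_2(B+1)$ and $24\sqrt2<34$, it suffices to apply Lemma 5.2 with $\kappa\le2^{-S/24}$ to instances with certificates of size $h$. Variables that we do not use are fixed to zero in $Y$.

Suppose first that $S<16t$. We use $p':=\min\{p,\lfloor t\rfloor\}\ge S/24$ variables in $[0,1]$. Let $\mathcal U_0=\mathcal U_\omega$ consist of zero and the functions $1-\|y-\sigma\|_1$ for $\sigma\in\{0,1\}^{p'}$. These are affine on $Y$, and here and below we use their affine extensions. With $y^*$ uniform, Lemma 5.2 applies with $\kappa=2^{-p'}$. The $2^{p'}\le h$ single assignments form a certificate.

From now on, let $S\ge16t$. Let $b$ be the least multiple of $a$ with $2^b\ge(5p)^4$, and put $q:=2^b$. Then $q\le(B+1)(5p)^4\le(6pB)^4$. Hence $t\ge10b$, $L\ge q^3$ and $\varepsilon\le q^{-3}$. We put
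$$J:=\lfloor t/(2b)\rfloor,\qquad m:=\lfloor S/(2t)\rfloor\ge8,\qquad n:=Jm .$$
We have $2t/5\le Jb\le t/2$ and $4S/(9t)\le m\le S/(2t)$. It follows that
$$\frac S6\le bn\le\frac p4,\qquad\frac{2b}a\cdot\frac{Jm(m+1)}2\le\frac{S^2}{4at}\le\frac p4,\qquad40\le5n\le q^{1/4}. \tag{7}$$
We will verify the conditions of Lemma 5.2 for $\kappa:=q^{-n/4}\le2^{-S/24}$.

**Variables.** All matrices below are symmetric and block diagonal, with $J$ blocks of size $m\times m$. Superscripts denote the blocks of a vector or matrix.

We use $bn$ variables in $[0,1]$ for the binary digits of a vector $\xi\in\{0,\dots,q-1\}^n$. For $\sigma\in\{0,\dots,q-1\}$, let $\ell_{i\sigma}(y)$ be the $\ell_1$-distance between the $b$ variables that belong to $\xi_i$ and the binary digits of $\sigma$.

For each pair $i\le k$ of indices in a common block, we use $2b/a$ further variables in $[0,2^a-1]$. Read as digits in base $2^a$, they define the entry $(M_y)_{ik}\in[0,q^2-1]$ of a matrix $M_y$ that depends linearly on $y$. By (7), at most $p$ variables are used.

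Let $M(\xi)$ be the matrix with blocks $\xi^j(\xi^j)^T$. Let $y(\xi)$ be the assignment that encodes both $\xi$ and $M(\xi)$. We take $y^*:=y(\xi)$ for a uniformly random $\xi$.

**Scenarios.** The family $\mathcal U_0$ consists of zero and the functions
$$\pm\big((M_y)_{ik}-\sigma\sigma'\big)-q^2\big(\ell_{i\sigma}(y)+\ell_{k\sigma'}(y)\big), \tag{8}$$
$$-w^TM_yw, \tag{9}$$
$$2n-\operatorname{tr}(A^{-1}M_y). \tag{10}$$
In (8), the indices $i\le k$ lie in a common block and $\sigma,\sigma'\in\{0,\dots,q-1\}$. In (9), $w$ is any unit vector. In (10), $A$ is any matrix with $A\succeq I$ and $\det A\le q^n$.

The parameter $\omega$ consists of independent, uniformly random orthonormal pairs $(e^j,f^j)$ in $\mathbb R^m$, one for each block. For each of the $q^J$ tuples $(k_1,\dots,k_J)\in\{0,\dots,q-1\}^J$, we define $w\in\mathbb R^n$ by
$$w^j:=\cos(k_j\pi/q)\,e^j+\sin(k_j\pi/q)\,f^j .$$
The family $\mathcal U_\omega$ consists of $\mathcal U_0$ and the hidden functions
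$$q^{-3}\big(4n-w^TM_yw\big). \tag{11}$$

Both families are compact. Every coefficient of a variable in (8)–(11) is at most $2q^2$ in absolute value. All functions are therefore Lipschitz with constant $2q^2\sqrt p\le q^3\le L$. In (11), we have $|w^TM_yw|\le q^2\sum_j\|w^j\|_1^2\le nq^2$. Hence the hidden functions are at most $1$ on $Y$.

**Condition (i).** At $y(\xi)$, a function (8) is zero if $(\xi_i,\xi_k)=(\sigma,\sigma')$. Otherwise, its distance term is at least $q^2$, so it is nonpositive. The functions (9) are nonpositive because $M(\xi)\succeq0$.

A function (10) is positive at $y(\xi)$ only if $\xi^TA^{-1}\xi<2n$. For such $\xi$, the disjoint cubes $\xi+[0,1)^n$ lie in the ellipsoid
$$\{\eta:\|A^{-1/2}\eta\|\le(1+\sqrt2)\sqrt n\},$$
since $A\succeq I$. The unit ball has volume at most $(2\pi e/n)^{n/2}$, and $(1+\sqrt2)\sqrt{2\pi e}<10$. The ellipsoid thus has volume at most $10^n\sqrt{\det A}\le10^nq^{n/2}$. By (7), the probability in (i) is at most $10^nq^{-n/2}\le\kappa$.

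**Condition (ii).** Fix $y\in Y$. If $M_y$ has an eigenvalue at most $-1$, then $H_0(y)\ge1$ by (9). Otherwise, $A:=M_y+2I\succeq I$. If $\det A\le q^n$, then (10) gives $H_0(y)\ge n+2\operatorname{tr}A^{-1}\ge1$. In both cases, no hidden function exceeds $H_0(y)$.

It remains to treat $A\succeq I$ with $\det A>q^n$. Since $H_0\ge0$, a hidden function can exceed $H_0(y)$ only if $w^TAw<4n+2J\le5n$. This requires $(w^j)^TA^jw^j<5n$ for every $j$.

For a fixed tuple $(k_1,\dots,k_J)$, the vectors $w^j$ are independent and uniform on the unit sphere. The segments from the origin to the unit vectors $\eta$ with $\eta^TA^j\eta<5n$ lie in the ellipsoid defined by this inequality. Comparing its volume with that of the unit ball gives
$$\mathbb P\big((w^j)^TA^jw^j<5n\big)\le(5n)^{m/2}(\det A^j)^{-1/2}.$$
We multiply over $j$ and take a union bound over the $q^J\le q^{n/8}$ tuples. By (7), the probability in (ii) is at most
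$$q^{n/8}\,(5n)^{n/2}\,q^{-n/2}\le q^{-n/4}=\kappa .$$

**Condition (iii).** Let $y$ be an assignment, and let $\xi$ be the vector encoded by its first $bn$ variables. If $M_y\ne M(\xi)$, then two integer entries differ, and some function (8) is at least $1$.

Now let $M_y=M(\xi)$. For each $j$, the function $\gamma\mapsto|(\cos\gamma\,e^j+\sin\gamma\,f^j)^T\xi^j|$ has a zero, has period $\pi$, and is $\|\xi^j\|$-Lipschitz. We can therefore choose $k_j$ with $|(w^j)^T\xi^j|\le\pi\|\xi^j\|/(2q)$. Then
$$w^TM_yw\le\frac{\pi^2\|\xi\|^2}{4q^2}<3n,$$
and the corresponding function (11) exceeds $nq^{-3}>\varepsilon$.

**The certificate.** We have just shown that the convex sets $\{y\in Y:\varphi(y)>\varepsilon\}$, with $\varphi$ as in (8) or (11), cover all assignments. Each of them has $v=\infty$ and is fathomed. Their number is at most
$$2n^2q^2+q^J\le q^{J+3}\le2^{t/2+3b}\le h .$$
Thus every instance $\mathcal U_\omega$ has a certificate of size $h$, and Lemma 5.2 completes the proof. ∎

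If $B\ge p$, then $\ln(pB+1)\le2\ln(B+1)$. In this case, and in the parameter range of Theorem 5.3, the two theorems determine the best possible expected number of worst-case evaluations on instances with a certificate of size $h$. It is
$$\exp\Big(\Theta\big(\min\{p,\ \sqrt{p\,\log(B+1)\,\log h}\,\}\big)\Big),$$
up to factors that are polynomial in $d$, $p$, $\log B$ and $\log(LD/\varepsilon)$.

## 6. CONCLUSION

For bounded quasiconvex robust MINLPs with a known Lipschitz constant, outer approximation can work with approximate worst cases and their normals alone. One additional subproblem, over the convex hull of sampled assignments, makes the method sensitive to the size of an unknown certificate. The tolerance and the number of continuous variables affect only the number of evaluations per iteration. For $B\ge p$, $h\ge(6pB)^{40}$ and small tolerances, the resulting exponent is optimal up to a constant factor.

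Several questions remain. For binary variables, our upper and lower exponents differ by a factor of order $\sqrt{\log p}$. Our lower bound does not cover certificates that are smaller than the range $B$. Finally, the selection of assignments in Algorithm 1 was designed for the analysis, and we have not tested it numerically. Drawing the samples from the solution pool of a mixed-integer linear solver would be a natural practical variant.
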